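# AN EFFICIENT VERSION OF THE MULTIVARIATE ROBBINS-MONRO PROCEDURE FOR SINGULAR ROOTS

Claude

*Autonomous unpublished manuscript*

Let $f$ be an unknown continuous map from $\mathbb R^k$ to $\mathbb R^k$ that can be measured at chosen points, with errors of mean zero and bounded variance. Ruppert's (1985) Newton-Raphson procedure estimates a root efficiently when the derivative there is nonsingular and $\|f\|^2$ has no other stationary point. We remove both conditions. We assume that $f$ has a root, and that near each root it agrees with a polynomial map having an isolated zero, up to a relative error that decays at least logarithmically. This holds whenever $f$ is real analytic and its roots are isolated. A single recursive procedure converges almost surely to a root, and $f(X_n)=O_p(n^{-1/2})$ after $n(1+o(1))$ observations. Suppose also that $f$ maps neighborhoods of that root onto neighborhoods of $0$, and that the errors satisfy the usual central limit conditions with variance $S$. Then $n^{1/2}f(X_n)$ is asymptotically $N(0,S)$, however degenerate the derivative may be. For normal errors, and $f$ with this mapping property at every root, the local asymptotic minimax bound is attained. No procedure is always efficient if the relative error is only assumed to be a small constant.

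*AMS subject classifications.* Primary 62L20; secondary 62F12.

*Key words and phrases.* Root finding, stochastic approximation, singular derivative, asymptotic efficiency, resolution of singularities.

## 1. Introduction

We consider the root-finding problem of Robbins and Monro (1951) in $k$ dimensions. An experiment at $x\in\mathbb R^k$ yields $f(x)$ plus an error of mean zero. The function $f$ is unknown, and we want a solution $\theta$ of $f(\theta)=0$.

Blum's (1954) procedure needs $f(x)$ to point away from $\theta$. Ruppert (1985) avoided this by estimating the derivative $D(x)$ of $f$ and taking Gauss-Newton steps. His main result is

$$N_n^{1/2}(X_n-\theta)\to_{\mathscr L}N\big(0,\;D(\theta)^{-1}SD(\theta)^{-\top}\big),\tag{1.1}$$

where $N_n$ is the number of observations used and $S$ is the error variance at $\theta$. He assumes that $f$ is twice differentiable, that $D$ and the Hessian of $\|f\|^2$ are bounded, that $\|f\|^2$ has no stationary point but $\theta$, and that $D(\theta)$ is nonsingular.

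The last condition is shared by the later efficiency theory, including Wei (1987) and Polyak and Juditsky (1992). It fails for Ruppert's own example of a function beyond the reach of Blum's method,

$$f(x_1,x_2)=\big(e^{-x_1^2}-1,\;e^{-x_2^2}-1\big)^\top.\tag{1.2}$$

At a singular root the ordinary Robbins-Monro process can converge at a merely logarithmic rate (Ljung, Pflug and Walk, 1992; Chen, 1998). The closest work to ours is that of Yu, Banerjee and Ritov (2026). They take $k=1$, sub-Gaussian errors, and a function that changes sign at $\theta$ with $|f(x)|\ge c|x-\theta|^q$ nearby. Without knowledge of $q$, they obtain finite-sample error bounds of order $(n^{-1}\log^3n)^{1/(2q)}$. Their limit law and efficiency theorem require $f'(\theta)>0$. We know of no efficiency theorem for a singular root, even when $k=1$.

To state one, we measure error by the residual $f(X_n)$. If $x$ is a vector of doses, this is the amount by which the expected response misses its target. When $D(\theta)$ is nonsingular, (1.1) is equivalent to

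$$N_n^{1/2}f(X_n)\to_{\mathscr L}N(0,S).\tag{1.3}$$

The derivative does not appear in (1.3), and we will show that it is not needed.

Call a root $\theta$ *of finite order* if there are $\delta>0$ and a polynomial map $P$ with an isolated zero at $\theta$ such that

$$\|f(x)-P(x)\|=O\big(\|P(x)\|\,\big|\log\|x-\theta\|\big|^{-\delta}\big),\qquad x\to\theta.\tag{1.4}$$

Neither $P$ nor its degree is known, and $P$ need have no homogeneity or monotonicity. Suppose that $f$ is continuous and has a root, that all its roots have finite order, and that the errors satisfy A1 and A2 below. We prove the following.

* The procedure converges to a root. It satisfies (1.3) if $f$ maps neighborhoods of that root onto neighborhoods of $0$. Otherwise, for nonsingular $S$, the limit is the projection of $N(0,S)$ on a cone (Theorem 3.2).
* Ruppert's conclusion (1.1) holds without his global conditions. At a singular root with $\|f(x)\|\ge c\|x-\theta\|^q$, the rate is $n^{-1/(2q)}$ with no logarithmic loss (Corollary 3.3).
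* The sum of $\|f\|^2$ over the first $N$ design points is at most $(\log N)^{1+o(1)}$ (Theorem 3.1).
* For normal errors, (1.3) cannot be improved in the local minimax sense, and $\delta=0$ cannot be allowed in (1.4) (Section 5).

Our procedure replaces the estimated derivative by a polynomial $Q$. Ideally $X_{n+1}$ solves

$$Q(X_{n+1})=Q(X_n)-n^{-1}Y_n,$$

where $Y_n$ is an observation at $X_n$. For affine $Q$ this is a stochastic Newton-Raphson step. The polynomial is refitted in occasional surveys, which use a vanishing fraction of the observations. Consequently its error is of larger order than $n^{-1/2}$. However, the recursion uses only differences of $Q$. We fit $Q$ on a sublevel set of $\|f\|$ somewhat larger than the one in which $X_n$ moves, and show that its error is nearly constant on the smaller set. These sets may be thin and curved, so this requires a polynomial inequality (Lemma 4.1), which we derive from resolution of singularities.

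Several ingredients are borrowed. The surveys are a form of phased elimination (Lattimore, Szepesvári and Weisz, 2020), which Liu et al. (2025) analyzed for linear bandits under a relative model error. The median of means goes back to Nemirovsky and Yudin (1983). Recursion (2.1) resembles that of Li et al. (2022), with differences of $Q$ replacing their paired observations. Pawłucki and Pleśniak (1986) used desingularization to prove Markov inequalities on subanalytic sets. Limits given by projection on a cone originate with Chernoff (1954).

Our results are asymptotic, with $f$ fixed. The initial search can be very long, and we make no claim of computational economy. When a nonsingular root can be reached by the methods of Lai and Robbins (1979) or Wei (1987), those are simpler and have cost of order exactly $\log N$.

There is a deterministic parallel. Newton's method loses its quadratic convergence at a singular root. The tensor methods of Schnabel and Frank (1984) respond by minimizing the norm of a higher-order model of $f$. The present procedure may be regarded as a stochastic method of that type.

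## 2. Notation and assumptions

The norm is Euclidean, and $\to_{\mathscr L}$ is convergence in law. The letter $C$ denotes a constant that may change from line to line. In arguments about a fixed sample path it may depend on the path.

For a root $\theta$, let $T(\theta)$ be the closed cone of all limits of $f(x_i)/s_i$ with $x_i\to\theta$ and $s_i\downarrow0$. Call $\theta$ *open* if $T(\theta)=\mathbb R^k$.

Our only assumption on $f$ is the following.

**F1.** (i) $f:\mathbb R^k\to\mathbb R^k$ is Borel measurable and has at least one root.

(ii) If $x_i\to\theta$ and $f(x_i)\to0$, then $\theta$ is a root of finite order.

The procedure uses the sequences

$$L_j=\lceil\log(j+2)\rceil,\qquad \lambda_j=\exp\sqrt{\log j},\qquad t_j=2^{-j}\lambda_j .$$

Survey $\nu=1,2,\dots$ begins with a *level* $j=j(\nu)$ and nonempty compact sets $G_\nu\subset R_\nu$. A *start* is a pair $(z,j)$ with $z\in\mathbb Q^k$ and $j\ge1$. It prescribes the level $j$, and takes $G_\nu$ and $R_\nu$ to be the closed balls about $z$ of radii $4^{-j}$ and $2\cdot4^{-j}$. List all starts so that the $a$th has level at most $a$. Survey 1 uses the first start. Each survey has three parts.

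**S1.** Take a basis for the restrictions to $R_\nu$ of polynomials of degree at most $L_j$. Its size is $p\le(L_j+1)^k$. Choose nodes $x_1,\dots,x_p\in R_\nu$ that maximize the absolute determinant of the basis evaluated at the nodes. By Cramer's rule there are polynomials $\ell_i$ of degree at most $L_j$ such that, on $R_\nu$,
$$|\ell_i|\le1,\qquad Q=\textstyle\sum_iQ(x_i)\ell_i\quad\text{for every polynomial $Q$ of degree at most }L_j .$$

**S2.** At each node take $L_\nu$ blocks of $m_\nu=\lceil4^\nu L_\nu^{-k-2}\rceil$ observations. Let $\hat y_i$ be the coordinatewise median of the block means at $x_i$. Put $Q_\nu=\sum_i\hat y_i\ell_i$.

**S3.** Let
$$R^+=\{x\in R_\nu:\|Q_\nu(x)\|\le t_{j+1}\},\qquad G^+=\{x\in G_\nu:\|Q_\nu(x)\|\le t_{j+1}/2\}.$$
The survey *passes* if $G^+\neq\emptyset$, $\max_i\|\hat y_i\|\le3t_j$, and $\operatorname{diam}R_\nu\le1/j$. In that case the next survey has level $j+1$, $R_{\nu+1}=R^+$ and $G_{\nu+1}=G^+$. Otherwise the next survey uses the next start.

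Note that $j(\nu)\le\nu$.

*Stage* $\nu$ of the recursion consists of the steps $n$ with $4^{\nu-1}\le n<4^\nu$, and is immediately preceded by survey $\nu$. Let $X_1$ be arbitrary and $\hat f_0=0$. At step $n$ take one observation $Y_n=f(X_n)+\varepsilon_n$, and set

$$\hat f_n(x)=(1-n^{-1})\hat f_{n-1}(X_n)+n^{-1}Y_n+Q_\nu(x)-Q_\nu(X_n),\tag{2.1}$$

$$X_{n+1}\in\operatorname{argmin}\{\|\hat f_n(x)\|:x\in R_{\nu+1}\}.\tag{2.2}$$

All choices are made by fixed measurable rules. Whenever $n$ and $\nu$ occur together, $\nu$ is the stage of $n$.

Survey $\nu$ uses $O(4^\nu/L_\nu)$ observations. Hence the total number $N_n$ needed for $X_n$ satisfies, with a nonrandom constant,

$$n-1\le N_n\le n+O(n/\log\log n).\tag{2.3}$$

Let $E_n$ and $\operatorname{Var}_n$ be conditional on everything observed before $Y_n$. Put $\bar\varepsilon_n=n^{-1}\sum_{i\le n}\varepsilon_i$ and $Z_n=-n^{1/2}\bar\varepsilon_n$. The errors are described by two assumptions.

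**A1.** Given all earlier observations, the error of each observation has mean zero and expected squared norm at most $\sigma^2$. The constant $\sigma$ is unknown.

**A2.** (i) For each root $\theta$ there is a matrix $S(\theta)$ such that $\operatorname{Var}_n(\varepsilon_n)\to S(\theta)$ a.s. on $\{X_n\to\theta\}$.

(ii) For each $c>0$, $n^{-1}\sum_{i\le n}E_i\big(\|\varepsilon_i\|^2I\{\|\varepsilon_i\|^2>cn\}\big)\to0$ in probability.

**REMARKS ON THE ASSUMPTIONS.** Independent, identically distributed errors with mean zero and finite variance satisfy A1 and A2.

For continuous $f$, F1(ii) says just that every root has finite order. Such roots are isolated, so there are at most countably many. Condition (1.4) holds if, for some polynomial map $P$ and near $\theta$,

$$f(x)=P(x)+O(\|x-\theta\|^s),\qquad\|f(x)\|\ge c\|x-\theta\|^q,\qquad s>q>0,\ c>0.\tag{2.4}$$

Ruppert's conditions give a unique root satisfying (2.4) with $s=2$ and $q=1$, so they imply F1.

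Łojasiewicz's inequality states that a real analytic map with an isolated zero at $\theta$ satisfies the lower bound in (2.4) for some $c$ and $q$ (Bierstone and Milman, 1988, Theorem 6.4). By Taylor's theorem, every isolated root of an analytic map therefore has finite order. Condition (1.4) is weaker than (2.4). For example, it holds for $(x_1+x_1|x_1|^{1/2},\,x_2^3)$.

A root of finite order is open if $f$ maps each of its neighborhoods onto a neighborhood of $0$. This is so if $f$ is continuous near the root and has nonzero local degree, in particular if it is continuous and one-to-one there.

## 3. Theorems

**THEOREM 3.1.** *Assume F1 and A1. Then $X_n$ converges a.s. to a possibly random root $\Theta$. The sum of $\|f(x)\|^2$ over the first $N$ design points, those of the surveys included, is a.s.*

$$O\big(\log N\,\exp(2\sqrt{\log\log N})\big).$$

**THEOREM 3.2.** (i) *Assume F1 and A1, and write $T=T(\Theta)$. Then*

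$$\|n^{1/2}f(X_{n+1})-Z_n\|=\operatorname{dist}(Z_n,T)+o_p(1),\qquad\operatorname{dist}\big(n^{1/2}f(X_{n+1}),T\big)=o_p(1).\tag{3.1}$$

*In particular $f(X_n)=O_p(n^{-1/2})$. On the event that $\Theta$ is open,*

$$f(X_{n+1})=-\bar\varepsilon_n+o_p(n^{-1/2}).\tag{3.2}$$

(ii) *Assume A2 as well. Let $\theta$ be a root with $\Pr(\Theta=\theta)>0$, and let $Z\sim N(0,S(\theta))$. If $\theta$ is open, then conditionally on $\Theta=\theta$,*

$$N_n^{1/2}f(X_n)\to_{\mathscr L}Z.$$

*More generally, if $T(\theta)$ is convex or $S(\theta)$ is nonsingular, the conditional limit is the a.s. unique point of $T(\theta)$ nearest to $Z$.*

**COROLLARY 3.3.** *Assume F1, A1 and A2. Let $\theta$ and $Z$ be as in Theorem 3.2(ii), and condition on $\Theta=\theta$.*

(i) *If $f$ has a nonsingular derivative at $\theta$, then (1.1) holds with $S=S(\theta)$.*

(ii) *If $\|f(x)\|\ge c\|x-\theta\|^q$ near $\theta$, with $c,q>0$, then $\|X_n-\theta\|=O_p(N_n^{-1/(2q)})$.*

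(iii) *If $k=1$ and $f(x)\sim\beta(x-\theta)^q$ with $q$ odd and $\beta\ne0$, then $N_n^{1/(2q)}(X_n-\theta)\to_{\mathscr L}(Z/\beta)^{1/q}$.*

For example (1.2), we may take $P(x)=-(x_1^2,x_2^2)^\top$, and $T(0)$ is the negative quadrant. Thus the limit of $N_n^{1/2}f(X_n)$ is the coordinatewise minimum of $Z$ and $0$.

The procedure also gives confidence regions, of the kind introduced by Anderson and Rubin (1949), which require no knowledge of the singularity.

**COROLLARY 3.4.** *Assume F1, A1 and A2, with every $S(\theta)$ nonsingular. Suppose $\hat S_n\to S(\Theta)$ in probability. Let $\chi$ be the $(1-a)$-quantile of $\chi^2_k$, and put*

$$\mathcal C_n=\{x\in R_{\nu+1}:n\hat f_n(x)^\top\hat S_n^{-1}\hat f_n(x)\le\chi\}.$$

*Then $\Pr(\Theta\in\mathcal C_n)\to1-a$ and $\sup_{x\in\mathcal C_n}\|f(x)\|=O_p(n^{-1/2})$.*

## 4. Proofs

For each root $\theta$ fix $P$ and $\delta$ as in (1.4). By Łojasiewicz's inequality for $P$, there are $q$ and a closed ball $W$ centered at $\theta$ on which

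$$C^{-1}\|x-\theta\|^q\le\|P(x)\|\le C\|x-\theta\|,\qquad\|f(x)-P(x)\|\le\tfrac12\|P(x)\|.\tag{4.1}$$

Put $K(t)=\{x\in W:\|P(x)\|\le t\}$. By (1.4) and (4.1),

$$\sup_{K(t)}\|f-P\|=O(t|\log t|^{-\delta}),\qquad t\downarrow0.\tag{4.2}$$

It follows that $T(\theta)$ is the tangent cone at $0$ of the semialgebraic set $P(W)$. Semialgebraic sets are Chernoff regular (Drton, 2009, Section 3). This means that each point of the tangent cone is a limit of points of $P(W)/s$ along every sequence $s\downarrow0$. Since distance functions are 1-Lipschitz, we obtain

$$\operatorname{dist}(z,P(W)/s)\to\operatorname{dist}(z,T(\theta))\quad\text{as }s\downarrow0,\text{ uniformly for bounded }z.\tag{4.3}$$

Put $\kappa=2k+2$ and $\eta_\nu=2^{-\nu}L_\nu^\kappa$. We use the following elementary facts. The sequence $t_j$ decreases for $j\ge2$, and $t_{j+1}/t_j\to1/2$. Also $\eta_\nu\le C\eta_j$ for $\nu\ge j$. Finally, for all $a,b>0$,

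$$L_j^b=o(\lambda_j^a),\qquad\lambda_j^b=o(j^a).\tag{4.4}$$

In particular $\eta_j=o(t_j)$.

**LEMMA 4.1.** *There are positive $C$, $\alpha$ and $\tau$, depending only on $P$ and $W$, such that for every $r\ge1$, every real polynomial $Q$ of degree at most $r$, and $0<u\le t\le\tau$,*

$$\sup_{x\in K(u)}|Q(x)-Q(\theta)|\le Cr^2(u/t)^\alpha\sup_{K(t)}|Q|.$$

**PROOF.** We may suppose that $|Q|\le1$ on $K(t)$. The left side is then at most 2, so we may also suppose that $u/t$ is below any fixed constant.

Apply Hironaka's (1964) resolution theorem, in the form stated by Atiyah (1970), to $\|P\|^2$. It gives an open neighborhood $U\subset W$ of $\theta$, a real analytic manifold $\tilde U$, and a proper analytic map $\varphi:\tilde U\to U$ with two properties. First, $\varphi$ is an isomorphism over $U\setminus\{\theta\}$. Second, each point of $\varphi^{-1}(\theta)$ is the origin of coordinates $y$ in which $\|P\circ\varphi\|^2$ is a nonvanishing analytic function times a monomial $y^a=\prod_iy_i^{a_i}$.

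Rescale each such chart so that $\varphi$ extends holomorphically to a neighborhood of the closed unit polydisc, and

$$C^{-1}|y^a|\le\|P(\varphi(y))\|^2\le C|y^a|,\qquad y\in[-1,1]^k.\tag{4.5}$$

Finitely many of the open cubes $(-1,1)^k$ cover the compact set $\varphi^{-1}(\theta)$. By properness, their images cover $K(\tau)$ when $\tau$ is small. In each chart $\sum_ia_i\ge1$. Let $m$ be the largest of these sums.

Let $x=\varphi(y)\in K(u)$ with $x\ne\theta$. Among the indices with $a_i>0$, choose $i$ so that $|y_i|$ is least. Then $0<|y_i|^m\le|y^a|\le Cu^2$. Put $\Lambda=(t/u)^{1/m}$ and $w=\Lambda|y_i|$. For small $\tau$,

$$w\le(Ctu)^{1/m}\le t^{1/m}\le\tfrac12 .$$

Let $\gamma(z)$ be the value of $\varphi$ at $y$ with its $i$th coordinate replaced by $z$. Then $\gamma(y_i)=x$, and $\gamma(0)=\theta$ by (4.5). For real $z$ with $|z|\le w$, (4.5) gives

$$\|P(\gamma(z))\|^2\le C\Lambda^mu^2=Ctu\le t^2.$$

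Thus $H=Q\circ\gamma$ satisfies $|H|\le1$ on $[-w,w]$.

Next we bound $H$ on the complex unit disc. By Bernstein's growth inequality, a polynomial of degree $r$ in one variable that is bounded by 1 on $[-1,1]$ is bounded by $(3M)^r$ on $|z|\le M$, for $M\ge1$. By (4.1), $K(t)$ contains a cube of side $t/C$ centered at $\theta$. Applying the inequality in each variable in turn gives, for small $\tau$,

$$|H(z)|\le(C/t)^{kr}\le t^{-2kr},\qquad|z|\le1 .$$

Let $H_d$ be the Taylor polynomial of $H$ at $0$ of degree $d=2kmr$. Since $w^d\le t^{2kr}$, Cauchy's estimates give

$$|H(z)-H_d(z)|\le2t^{-2kr}|z|^{d+1}\le2|z|\le|z|/w,\qquad|z|\le w .$$

Hence $|H_d|\le2$ on $[-w,w]$, and Markov's inequality gives $|H_d'|\le2d^2/w$ there. Therefore

$$|Q(x)-Q(\theta)|=|H(y_i)-H(0)|\le(2d^2+1)|y_i|/w=(2d^2+1)(u/t)^{1/m}.\qquad\square$$

**LEMMA 4.2.** *Assume F1 and A1. Almost surely, all but finitely many surveys pass, and there is a root $\Theta$ such that for all large $\nu$*

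$$K(t_\nu/2)\subset R_\nu\subset K(Ct_\nu),\qquad\sup_{R_\nu}\|Q_\nu-P\|\le C\eta_\nu .\tag{4.6}$$

*Here $P$ and $K$ are those associated with $\Theta$.*

**PROOF.** Call a block of survey $\nu$ bad if its mean error exceeds $L_\nu m_\nu^{-1/2}$ in norm. Given the earlier observations, this has probability at most $\sigma^2/L_\nu^2$. By successive conditioning, when $L_\nu\ge\sigma$ the probability that at least half the blocks at a given node are bad is at most $(2\sigma/L_\nu)^{L_\nu}$. This bound, multiplied by $(L_\nu+1)^k$, is summable in $\nu$. By the Borel-Cantelli lemma, a.s. for all large $\nu$,

$$\sum_i\|\hat y_i-f(x_i)\|\le(L_\nu+1)^kk^{1/2}L_\nu m_\nu^{-1/2}\le\eta_\nu .\tag{4.7}$$

Fix a sample path on which this holds.

Let $\theta$ be any root. Consider a survey satisfying (4.7) whose nodes lie in $K(8t_j)$, where $j$ is its level. Once $L_j\ge\deg P$, we have $Q_\nu-P=\sum_i(\hat y_i-P(x_i))\ell_i$ on $R_\nu$. So (4.2) and (4.4) show that, if $j$ is large,

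$$\sup_{R_\nu}\|Q_\nu-P\|\le\eta_\nu+C(L_j+1)^kt_jj^{-\delta}\le C\eta_j\le t_{j+1}/2 .\tag{4.8}$$

Suppose that infinitely many surveys fail. Then every start is used. Fix a root $\theta$ and a start $(z,j)$ with $j$ large and $\|z-\theta\|\le4^{-j}$. This start is used at some $\nu\ge j$, so (4.7) holds from then on. By (4.1), its first survey satisfies

$$\theta\in G_\nu,\qquad R_\nu\subset K(2t_j).\tag{4.9}$$

Whenever (4.9) holds at a large level, (4.8) gives $\theta\in G^+$, $\|\hat y_i\|=\|Q_\nu(x_i)\|\le3t_j$, and $R^+\subset K(2t_{j+1})$. Also $\operatorname{diam}R_\nu\le Ct_j^{1/q}\le1/j$. Thus the survey passes, and (4.9) holds for the next one. By induction no later survey fails, a contradiction.

Hence all surveys pass from some point on, and $\nu-j(\nu)$ is then constant. The compact sets $R_\nu$ decrease to a single point $\Theta$. The nonempty compact sets $G_\nu\subset R_\nu$ also decrease, so each contains $\Theta$. For large $\nu$ the nodes satisfy $\|f(x_i)\|\le3t_j+\eta_\nu\le4t_j$, and they converge to $\Theta$. By F1(ii), $\Theta$ is a root of finite order.

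For $\nu$ at least some $\nu_1$, we have $R_\nu\subset W$, and the nodes lie in $K(8t_j)$ by (4.1). So (4.8) applies, and gives

$$R_\nu\cap K(t_{j+1}/2)\subset R_{\nu+1}\subset K(2t_{j+1}),\qquad\nu\ge\nu_1 .\tag{4.10}$$

Because $\Theta\in G_{\nu_1}$, the point $\Theta$ satisfies strictly each of the finitely many inequalities defining $R_{\nu_1}$. It is therefore interior to $R_{\nu_1}$, and $K(t_\nu/2)\subset R_{\nu_1}$ for large $\nu$. Applying the first inclusion of (4.10) to surveys $\nu_1,\dots,\nu-1$ yields $K(t_\nu/2)\subset R_\nu$. The other assertions follow from (4.8) and (4.10), since $\nu-j(\nu)$ is eventually constant. $\square$

**PROOF OF THEOREM 3.1.** For large $\nu$, every design point of survey $\nu$ and of stage $\nu$ lies in $R_\nu\subset K(Ct_\nu)$. Thus $X_n\to\Theta$. There are $O(4^\nu)$ such points, so by (4.1) they contribute $O(4^\nu t_\nu^2)=O(\lambda_\nu^2)$ to the sum of $\|f\|^2$. For large $N$, the first $N$ observations involve only indices $\nu\le\log N$. Summing over these proves the bound. $\square$

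**PROOF OF THEOREM 3.2.** Fix a path on which Lemma 4.2 holds. Define

$$g_\nu=Q_\nu-f,\qquad K_\nu^*=K(2^{-\nu}L_\nu^{\kappa+3}).$$

By (4.4) and (4.6), $K_\nu^*\subset R_{\nu+1}\subset R_\nu$ for large $\nu$. By (4.2), (4.4) and (4.6),

$$\sup_{R_\nu}\|f-P\|=O(t_\nu\nu^{-\delta})=o(2^{-\nu}),\qquad\sup_{R_\nu}\|g_\nu\|\le C\eta_\nu .\tag{4.11}$$

Apply Lemma 4.1 to the coordinates of $Q_\nu-P$, with $r=L_\nu$ and $t=t_\nu/2$. Together with (4.11) and (4.4), it gives

$$\sup_{x\in K_\nu^*}\|g_\nu(x)-g_\nu(\Theta)\|\le CL_\nu^2\big(L_\nu^{\kappa+3}/\lambda_\nu\big)^\alpha\eta_\nu+o(2^{-\nu})=o(2^{-\nu}).\tag{4.12}$$

Let $\Delta_n=\hat f_n(X_{n+1})-f(X_{n+1})$. From (2.1),

$$\hat f_n(x)=f(x)+\Delta_n+g_\nu(x)-g_\nu(X_{n+1}),\tag{4.13}$$

$$n\Delta_n=(n-1)\Delta_{n-1}+\varepsilon_n+n\{g_\nu(X_{n+1})-g_\nu(X_n)\}.$$

Therefore

$$n(\Delta_n-\bar\varepsilon_n)=\sum_{\mu\le\nu}\Gamma_{\mu,n},\qquad\Gamma_{\mu,n}=\sum_{i=a}^{b}i\{g_\mu(X_{i+1})-g_\mu(X_i)\},\tag{4.14}$$

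where $a=4^{\mu-1}$ and $b=\min(4^\mu-1,n)$. Put $h_i=g_\mu(X_i)-g_\mu(\Theta)$. Summation by parts gives $\Gamma_{\mu,n}=bh_{b+1}-(a-1)h_a-\sum_{i=a}^bh_i$. Hence

$$\|\Gamma_{\mu,n}\|\le2\cdot4^\mu\max_{a\le i\le b+1}\|g_\mu(X_i)-g_\mu(\Theta)\|.\tag{4.15}$$

We use (4.15) twice, first for a crude bound and then for a sharp one.

For large $\mu$, all the points in (4.15) lie in $R_\mu$. So (4.11) gives $\|\Gamma_{\mu,n}\|\le C2^\mu L_\mu^\kappa$. After enlarging $C$, this also holds for the finitely many earlier stages. Thus

$$\|\Delta_n-\bar\varepsilon_n\|\le C\eta_\nu .\tag{4.16}$$

Since $\Theta\in R_{\nu+1}$, (2.2) and (4.13) give $\|\hat f_n(X_{n+1})\|\le\|\hat f_n(\Theta)\|\le\|\Delta_n\|+C\eta_\nu$. Consequently, for large $n$,

$$\|f(X_{n+1})\|\le2\|\bar\varepsilon_n\|+C\eta_\nu .\tag{4.17}$$

Let $B_n$ be the event that $\max_{i\le n}\|i\bar\varepsilon_i\|\le2^\nu L_\nu$. By Doob's maximal inequality, $\Pr(B_n)\ge1-\sigma^2/L_\nu^2\to1$. On our fixed path, let $n\to\infty$ through the values for which $B_n$ occurs. Any term shown to be $o(1)$ in this way tends to zero a.s. after multiplication by the indicator of $B_n$, and so is $o_p(1)$.

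Call a stage $\mu\le\nu$ *recent* if $2^{\nu-\mu}\le L_\nu^{\kappa+1}$. By the crude bound, the other stages contribute $O(2^\nu/L_\nu)$ to (4.14). For recent stages we have $L_\mu\sim L_\nu$ uniformly, and each index $i$ in (4.15) satisfies $4^{\mu-2}\le i-1\le n$. So $B_n$ and (4.17) give

$$\|f(X_i)\|\le32\cdot2^{\nu-2\mu}L_\nu+C\eta_\mu\le C2^{-\mu}L_\mu^{\kappa+2}.$$

By (4.1), all these $X_i$ lie in $K_\mu^*$ when $n$ is large. In particular $X_{n+1}\in K_\nu^*$. Now (4.12) and (4.15) give $\Gamma_{\mu,n}=o(2^\mu)$, uniformly over recent stages. Summing, we get $\Delta_n=\bar\varepsilon_n+o(n^{-1/2})$. With (4.12) and (4.13), this yields

$$\sup_{x\in K_\nu^*}\|\hat f_n(x)-f(x)-\bar\varepsilon_n\|=o(n^{-1/2}).\tag{4.18}$$

By (4.11), $f$ may be replaced by $P$ in (4.18). The point $X_{n+1}$ minimizes $\|\hat f_n\|$ over $K_\nu^*$, because $X_{n+1}\in K_\nu^*\subset R_{\nu+1}$. Any minimizer of $\|P+\bar\varepsilon_n\|$ over $W$ has $\|P\|\le2\|\bar\varepsilon_n\|\le8\cdot2^{-\nu}L_\nu$, and so also lies in $K_\nu^*$. It follows that

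$$\|n^{1/2}f(X_{n+1})-Z_n\|=\operatorname{dist}\big(Z_n,n^{1/2}P(W)\big)+o(1).$$

Moreover, $n^{1/2}f(X_{n+1})$ is within $o(1)$ of the point $n^{1/2}P(X_{n+1})$ of $n^{1/2}P(W)$. Since $E\|Z_n\|^2\le\sigma^2$, both $Z_n$ and $n^{1/2}f(X_{n+1})$ are tight. Now (4.3) gives (3.1), and (3.2) is the case $T=\mathbb R^k$.

For (ii) we use the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). It states that a normalized martingale which satisfies the conditional Lindeberg condition, and whose conditional variance converges in probability, converges stably to the corresponding normal mixture. Apply it to linear combinations of the coordinates of $Z_n$. By A2, $Z_n\to_{\mathscr L}Z$ conditionally on $\Theta=\theta$.

By (3.1), every subsequential limit $(Z,V)$ of $(Z_n,n^{1/2}f(X_{n+1}))$ has $V$ a nearest point of $T(\theta)$ to $Z$. The nearest point is always unique if $T(\theta)$ is convex. In general it is unique wherever the squared distance to $T(\theta)$ is differentiable, which is almost everywhere by Rademacher's theorem. This identifies $V$ in both cases. Finally, (2.3) allows $n$ to be replaced by $N_n$. $\square$

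**PROOF OF COROLLARY 3.3.** In (i) and (iii) the root is open. For (i), use $f(X_n)=D(\theta)(X_n-\theta)+o(\|X_n-\theta\|)$. For (iii), use $f(X_n)=\beta(X_n-\theta)^q(1+o(1))$. Part (ii) follows from $f(X_n)=O_p(n^{-1/2})$. $\square$

**PROOF OF COROLLARY 3.4.** By (4.18), $n^{1/2}\hat f_n(\Theta)=-Z_n+o_p(1)$. Since $\Theta\in R_{\nu+1}$ eventually, the coverage statement follows from the conditional limit law of $Z_n$.

On $\mathcal C_n$ we have $\hat f_n=O_p(n^{-1/2})$ uniformly. So (4.11), (4.13) and (4.16) give $\sup_{\mathcal C_n}\|f\|=O_p(\eta_\nu)$. Hence $\mathcal C_n\subset K_\nu^*$ with probability tending to one, and (4.18) gives the stated bound. $\square$

## 5. Asymptotic efficiency

In this section the errors are independent $N(0,S)$, with $S$ nonsingular, and $Z\sim N(0,S)$. A *procedure* is any rule that, for each $N$, chooses $x_1,\dots,x_N$ sequentially and then reports an estimate $\hat\theta_N$. For our procedure, $\hat\theta_N$ is the last iterate that the nonrandom bound (2.3) guarantees to be available after $N$ observations. Its index is $N(1+o(1))$.

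We compare procedures over the shifted functions $f_{h,N}=f-N^{-1/2}h$, $h\in\mathbb R^k$. Say that a procedure is *efficient at* $f$ if, for every $h$,

$$N^{1/2}f_{h,N}(\hat\theta_N)\to_{\mathscr L}N(0,S)\quad\text{when the regression function is }f_{h,N}.$$

**THEOREM 5.1.** *Let $w\ge0$ be bounded, continuous and symmetric, with convex sublevel sets. For every Borel $f$ and every procedure,*

$$\lim_{M\to\infty}\liminf_{N\to\infty}\sup_{\|h\|\le M}E_{f_{h,N}}\,w\big(N^{1/2}f_{h,N}(\hat\theta_N)\big)\ge Ew(Z).\tag{5.1}$$

*If F1 holds and every root is open, the procedure of Section 2 is efficient at $f$ and attains equality in (5.1).*

**PROOF.** Let $\xi_i$ be $f(x_i)$ minus the $i$th observation. Under $f_{h,N}$, the $\xi_i$ are independent $N(N^{-1/2}h,S)$. With $f$ fixed, they determine the whole experiment. Thus $f(\hat\theta_N)$ is an estimator of a normal mean, and its normalized error is

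$$N^{1/2}f(\hat\theta_N)-h=N^{1/2}f_{h,N}(\hat\theta_N).$$

So (5.1) is the local asymptotic minimax bound for a normal mean (van der Vaart, 1998, Theorem 8.11).

Let $Z_N^*=N^{-1/2}\sum_{i\le N}\xi_i$, and first take $h=0$. The observations that are not steps leading to $\hat\theta_N$ are predictably selected and number $o(N)$. They therefore contribute $o_p(1)$ to $Z_N^*$, and (3.2) gives

$$N^{1/2}f(\hat\theta_N)=Z_N^*+o_p(1).\tag{5.2}$$

For any bounded sequence $h_N$, the laws of $(\xi_1,\dots,\xi_N)$ under $f_{h_N,N}$ are contiguous to those under $f$. So (5.2) continues to hold under $f_{h_N,N}$, where $Z_N^*-h_N$ is exactly $N(0,S)$. Both remaining assertions follow. $\square$

Thus our procedure does as well asymptotically as one that knows $f$ up to an additive constant. The last result shows that we cannot allow $\delta=0$ in (1.4), or $s=q$ in (2.4).

**THEOREM 5.2.** *Let $k=1$, $S=1$, $\rho>0$, and let $q$ be an odd positive integer. No procedure is efficient at every continuous, strictly increasing $f$ satisfying $|f(x)-x^q|\le\rho|x|^q$ for all $x$.*

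**PROOF.** Let $\psi$ be smooth, with $0\le\psi\le1$, equal to 1 on $[2,3]$ and to 0 outside $[1,4]$. Decrease $\rho$ so that $\rho\sup|\psi'|<1$. For a sequence $\omega$ of zeros and ones, put

$$f_\omega(x)=x^q+\rho\sum_{j\ge1}\omega_j5^{-j}\psi(5^jx^q).$$

The summands have disjoint supports, and each $f_\omega$ belongs to the stated class.

Suppose a procedure is efficient at every $f_\omega$. A regular estimator of a normal mean with the optimal limit law differs from the sample mean by $o_p(N^{-1/2})$ (van der Vaart, 1998, Lemma 8.14). Hence (5.2) holds at every $f_\omega$.

Let the $\omega_j$ be independent fair bits, and take $N=25^j$. For $a=0,1$, let $f^a$ be $f_\omega$ with $\omega_j$ set equal to $a$. Let $\Pi_j^a$ be the joint law of the other bits and the $N$ observations, given $\omega_j=a$. Write $y_i$ for the $i$th observation, and define

$$r^a=N^{1/2}f^a(\hat\theta_N)-N^{-1/2}\sum_{i\le N}\{f^a(x_i)-y_i\}.$$

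By (5.2) and dominated convergence, $r^a\to0$ in $\Pi_j^a$-probability as $j\to\infty$.

Put $\psi_i=\psi(N^{1/2}x_i^q)$ and $\xi_i=f^0(x_i)-y_i$. Then

$$\log\frac{d\Pi_j^1}{d\Pi_j^0}=-\rho N^{-1/2}\sum_i\psi_i\xi_i-\frac{\rho^2}{2N}\sum_i\psi_i^2 .$$

This is bounded in probability under $\Pi_j^0$. Hence events whose $\Pi_j^1$-probability tends to zero also have $\Pi_j^0$-probability tending to zero. So, under $\Pi_j^0$,

$$(r^1-r^0)/\rho=\psi(N^{1/2}\hat\theta_N^q)-N^{-1}\sum_i\psi_i\to0\quad\text{in probability}.$$

The function $f^0$ is strictly increasing and equals $x^q$ where $1\le N^{1/2}x^q\le4$. Therefore $\psi(N^{1/2}x^q)=\psi(N^{1/2}f^0(x))$ for all $x$. Since $r^0\to0$, we conclude that

$$\psi(Z_N^*)-N^{-1}\sum_i\psi_i\to0\quad\text{in }\Pi_j^0\text{-probability},\tag{5.3}$$

where $Z_N^*=N^{-1/2}\sum_i\xi_i$.

Now condition on the other bits and the first $m=(N-1)/2$ observations. Let $A=N^{-1}\sum_{i\le m}\psi_i$, so that $A\le N^{-1}\sum_{i\le N}\psi_i\le A+0.52$. If $A\le1/4$, the expression in (5.3) exceeds $1/5$ whenever $Z_N^*\in[2,3]$. If $A>1/4$, it is below $-1/4$ whenever $Z_N^*\le1$.

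The event $|N^{-1/2}\sum_{i\le m}\xi_i|\le1$ has probability bounded away from zero. On that event, both $\{Z_N^*\in[2,3]\}$ and $\{Z_N^*\le1\}$ have conditional probability bounded away from zero, because the rest of $Z_N^*$ is an independent centered normal variable with variance between $0.5$ and $0.52$. This contradicts (5.3). $\square$
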